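# The Price of Transpositions in Best Move Identification with Fixed Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finding the best move of a minimax game whose terminal values are observed with noise, and in which different move sequences may reach the same position, called a transposition. For this problem, Huang et al. (2017) left a gap between an instance-dependent lower bound and the sample complexity of an efficient algorithm. We determine how much of the gap can be closed with a given amount of computation.

Suppose that the game has $m$ transpositions and that the learner may spend time $e^t$ times a polynomial, where $\log m\ll t\ll m$. Then the best ratio between sample complexity and lower bound that a learner can guarantee is

$$
(1+o(1))\,\frac{m}{e\,t}.
$$

A new algorithm attains this ratio on every game and every instance. The matching lower bound holds for games of depth six under the randomized strong exponential time hypothesis, and unconditionally for learners that only evaluate the reward map. For polynomial time, the optimal ratio is of order $m/\log m$ under the randomized exponential time hypothesis.

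## 1 Introduction

In the best arm identification model of Monte Carlo game search, a learner knows the rules of a game but sees only noisy samples of its $L$ terminal values. It must name the best first move with error probability at most $\delta$, using few samples.

Garivier, Kaufmann and Koolen (2016) studied games of depth two, and Kaufmann and Koolen (2017) studied trees of any depth. Huang, Ajallooeian, Szepesvári and Müller (2017) also allowed transpositions. They proved a lower bound $T^*(\mu)\log(1/(4\delta))$ and analyzed an efficient algorithm, LUCB-micro. Its guarantee can exceed the lower bound by a factor of order $L$, and they left this gap open.

With unlimited computation, the coefficient $T^*(\mu)$ is attainable as $\delta\to0$ (Garivier and Kaufmann, 2016; Degenne et al., 2019). The algorithms that attain it must find the nearest instance with a different answer. Nameki et al. (2026) do this efficiently when the root of a tree is compared with a threshold.

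With transpositions, that task amounts to computing weighted proof numbers on a graph, an old obstacle in game solving (Müller, 2002). It is NP-hard (Gao, 2021) and hard to approximate (Dinur and Safra, 2004). These facts obstruct one method, but they do not say how many samples an arbitrary efficient learner needs. Computational limits on sample complexity have been proved in other models (Kane et al., 2022; Blanc et al., 2025). We know of none for this one, and of no efficient learner whose ratio to $T^*$ is $o(L)$ on all games.

Our aim is to find the exact trade-off between computation and samples. After describing the model (Section 2), we prove an unconditional lower bound for learners that use the reward map as a black box (Section 3). We then show that, under standard hypotheses, reading the whole game does not help (Section 4). In particular, every polynomial-time learner takes $\Omega((L/\log L)\log(1/\delta))$ samples on some instances where $O(\log(1/\delta))$ suffice. Section 5 reduces learning to a randomized search for nearby alternatives. Section 6 carries out this search with a randomized form of proof numbers. The bounds meet, with the same leading constant, in Corollary 9.

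Several ingredients come from earlier work.

- The hard games combine the hashing gadget of Marx (2013; see also Guruswami et al., 2026), a random encoding in the spirit of the dispersers of Umans (1999), and the usual splitting of a formula's variables into blocks (Pătraşcu and Williams, 2010).
- The outer loop of the learner follows the estimate-and-verify scheme of Chen et al. (2017). It finds allocations by online learning, as in Degenne et al. (2019). Kone et al. (2025) also replace an optimization over alternatives by random draws.
- The constant $1/e$ occurs in the membership-query complexity of approximating the smallest set in a monotone family (Esmer et al., 2022, 2023). We show that it governs the sample complexity of arbitrary learners, that it persists for explicitly given games, and that only the transpositions need to be paid for.

### 1.1 Notation

Logarithms are natural, $[L]=\{1,\dots,L\}$ and $a\wedge b=\min(a,b)$. The indicator vector of a set $B$ is $\mathbf 1_B$. For $w\in[0,\infty)^L$ we put

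$$
|w|=\sum_i w_i,\qquad \|x\|_w^2=\frac12\sum_i w_ix_i^2 .
$$

## 2 Problem setup

**Minimax games.** A game is a finite rooted directed acyclic graph, whose vertices are called positions. Each nonterminal position belongs to MAX or to MIN. The terminal positions are $L$ micro-observables and, possibly, some positions with a known rational payoff in $[0,1]$, such as a draw.

Given values $z\in[0,1]^L$ of the micro-observables, $V_y(z)$ is the minimax value of position $y$. The $K\ge2$ edges leaving the root are the moves, and $f_j(z)$ is the value of the position reached by move $j$. We call $f=(f_1,\dots,f_K)$ the reward map.

A *transposition* is a position with at least two incoming edges. We write $m$ for the number of transpositions and $N$ for the length of the game's description. The formal model of Huang et al. (2017) is the case where only terminal positions are transpositions and no payoff is known.

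Each $V_y$ is monotone and $1$-Lipschitz in the maximum norm. Induction over positions also gives the following property.

> **(P)** If every terminal with value at most $\theta$ under $z$ has value at most $\theta'$ under $z'$, then the same holds for every position. This remains true with "at least" in place of "at most".

**Learners.** An instance is a vector $\mu\in[0,1]^L$. Observing $i$ returns an independent $\mathcal N(\mu_i,1)$ variable. The learner stops after $T$ observations and returns a move $J$.

Let $\Delta(\mu)$ be the difference between the two largest values $f_j(\mu)$. When it is positive, $j^*(\mu)$ denotes the best move. A learner is *admissible* if, on every instance, it stops with a move that is not the unique best with probability at most $\delta$, and it stops almost surely when $\Delta(\mu)>0$. Our lower bounds use this requirement only on instances with $\Delta(\mu)>0$.

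For such an instance, define

$$
\mathrm{Alt}(\mu)=\{\lambda\in[0,1]^L:\ f_{j^*(\mu)}(\lambda)\le f_j(\lambda)\text{ for some }j\ne j^*(\mu)\}.
$$

An allocation $w$ is *feasible for* $\mu$ if $\|\mu-\lambda\|_w\ge1$ for all $\lambda\in\mathrm{Alt}(\mu)$. Let $T^*(\mu)$ be the least $|w|$ among feasible allocations. In this notation, Theorem 1 of Huang et al. (2017) reads

$$
\mathbb E_\mu T\ge T^*(\mu)\log\frac1{4\delta}.
$$

By the Lipschitz property, the uniform allocation $w_i=8/\Delta(\mu)^2$ is feasible. Hence

$$
T^*(\mu)\le 8L/\Delta(\mu)^2. \tag{1}
$$

**Computation.** A learner is one randomized program that takes the game and $\delta$ as input. It has *time exponent* $t=t(m)$ if there is a polynomial $q$ with the following property. For every $s$, before it stops or asks for observation $s+1$, it performs at most

$$
e^{t(m)}\,q\big(N+s+\log(1/\delta)\big)
$$

steps and reads at most $q(N+s+\log(1/\delta))$ digits of each observation. Polynomial time is the case $t=0$.

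We call $t$ *regular* if it takes positive integer values, is computable in time polynomial in $m$, and satisfies

$$
0\le t(m+1)-t(m)\le1,\qquad \log m=o(t(m)),\qquad t(m)=o(m).
$$

Examples are $\lceil\log^2(m+2)\rceil$ and $\lceil\sqrt{m+1}\rceil$.

An admissible learner is *$\rho(m)$-competitive* if, for all games, all $\delta$ and all $\mu$ with $\Delta(\mu)>0$,

$$
\mathbb E_\mu T\le \rho(m)\,T^*(\mu)\log(1/\delta)+\mathrm{poly}\big(N/\Delta(\mu)\big).
$$

Some restriction on the additive term is needed. Otherwise the learner could buy unlimited computation by taking useless samples.

Our lower bounds cover both moderate and very high confidence. A *risk schedule* $\delta(\cdot)$ is either a rational constant in $(0,1/4)$ or the function $\delta(x)=2^{-x^c}$ for a fixed positive integer $c$.

## 3 Lower bound: Black-box setting

All our hard games have the same form. A *test game* has two moves. Move 1 has the known payoff $1/2$. Move 2 has value $C(z)$, where $C$ is a minimax function without known payoffs, and the micro-observables are indexed by $\mathbb Z_L$. The instance of interest is $\mu=\mathbf 0$, where move 1 wins with gap $1/2$.

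Two opposite properties of $C$ will matter.

- $C$ is *$\beta$-wide* if $C(z)\ge\theta$ implies that more than $\beta L$ coordinates of $z$ are at least $\theta$. We say *wide* when $\beta=1/e$.
- $C$ is *$k$-narrow* if there is a nonempty set $B$ with $|B|\le k$ such that $C(z)\ge\min_{i\in B+u}z_i$ for all $z$ and all $u\in\mathbb Z_L$.

In the terminology of Huang et al., a wide game has only large lower proof sets for move 2. A narrow game has small ones, spread evenly over the terminals.

**Lemma 1.** *Consider a test game and let $\delta<1/4$.*

*(a) If the game is wide, then $T^*(\mathbf 0)\le8e$. Moreover, some learner that is admissible for this game has $\mathbb E_{\mathbf 0}T=O(\log(1/\delta))$, with an absolute constant.*

*(b) Suppose the game is $k$-narrow. Let $\varepsilon\in(0,1/5]$, $\Lambda=(8L/k)\log(1/(4\delta))$ and $s=\lceil\Lambda/\varepsilon\rceil$. Then every admissible learner has $\mathbb E_{\mathbf 0}[T\wedge s]\ge(1-\varepsilon)\Lambda$.*

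A learner that cannot rule out narrowness must therefore sample heavily, even when the game is wide.

A *black-box learner* is given $L$, $K$, $\delta$ and the list of known payoffs. Otherwise it sees the game only by evaluating $f$ at points of its choice. It has exponent $t(L)$ if, for every $s$, it makes at most $e^{t(L)}\mathrm{poly}(L+s+\log(1/\delta))$ evaluations before it stops or asks for observation $s+1$.

**Theorem 2 (Black-box lower bound).** *Fix a regular $t$, a risk schedule, and an admissible black-box learner with exponent $t$. Let $C(z)$ be the $(\lfloor L/e\rfloor+1)$-th largest coordinate of $z$. This test game is wide, and as $L\to\infty$, with $\delta=\delta(L)$,*

$$
\mathbb E_{\mathbf 0}T\ge(1-o(1))\,\frac{8L}{t(L)}\log\frac1{4\delta}
\ge(1-o(1))\,\frac{L}{e\,t(L)}\,T^*(\mathbf 0)\log\frac1{4\delta}.
$$

The proof plants a random small proof set that the learner's evaluations are unlikely to meet. Omitted proofs, including this one, are in the appendices.

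## 4 Lower bound for explicitly given games

A learner that reads the game would see a planted proof set. We now hide the set behind a satisfiability problem, using the randomized forms of the hypotheses of Impagliazzo and Paturi (2001). Here $n$ is the number of variables, and algorithms may err with probability $1/3$.

- **ETH:** for some $\gamma>0$, 3-SAT cannot be decided in time $O(2^{\gamma n})$.
- **SETH:** for every $\gamma<1$ there is a clause width for which satisfiability cannot be decided in time $O(2^{\gamma n})$.

Let $\varphi$ be a CNF formula with $n\le L$ variables and $M\ge1$ clauses, and fix $\beta\in(0,1)$. Split the variables into $\kappa\le n$ blocks of length $b=\lceil n/\kappa\rceil$, adding dummy variables if necessary. Identify the assignments to a block with the integers $0\le x<2^b$.

For each $x$, let $\Gamma(x)\subseteq\mathbb Z_L$ consist of

$$
D=\left\lceil \frac{b\log2}{\log(1/\beta)}\right\rceil
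$$

independent uniform draws. Define $C_\varphi$ as the value of the following game.

1. MIN chooses a prime $p$ among the first $L^5$ primes.
2. MAX chooses residues $a_1,\dots,a_\kappa$ modulo $p$.
3. MIN chooses a clause.
4. MAX chooses a set of terminals. The set $\mathbb Z_L$ is always allowed. A set $\Gamma(x)+u$, with $u\in\mathbb Z_L$, is allowed if there is a block $j$ such that $x\equiv a_j\pmod p$ and assigning $x$ to block $j$ satisfies the clause.
5. MIN chooses a terminal in that set.

The resulting test game has depth six. Its transpositions are exactly the micro-observables, so $m=L$.

**Lemma 3 (Hidden proof sets).** *For fixed $\beta$ there is a constant $c_1$ such that the size of the game and the time to build it are at most $\exp(c_1(\kappa\log L+b+\log M))$.*

*If $\varphi$ is satisfiable, then $C_\varphi$ is $\kappa D$-narrow. If $\varphi$ is unsatisfiable, then $C_\varphi$ is $\beta$-wide with probability at least $1-2^L/L!$.*

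For $\beta=1/e$ we have

$$
n\log2\le \kappa D\le n\log2+2\kappa. \tag{2}
$$

Thus a proof set of size $k$ hides a search over about $e^k$ assignments. This is the same cost as in the black-box setting, so the leading constant is preserved.

**Theorem 4 (Lower bound for explicit games).** *Assume SETH. Fix a regular $t$, a risk schedule, $\varepsilon>0$, and an admissible learner with time exponent $t$. For infinitely many $m$ there is a wide test game of depth six, with $L=m$ and size $N\le\exp(O(\sqrt{t(m)\log m}))$, on which*

$$
\mathbb E_{\mathbf 0}T\ge(1-\varepsilon)\,\frac{8m}{t(m)}\log\frac1{4\delta}
\ge(1-\varepsilon)\,\frac{m}{e\,t(m)}\,T^*(\mathbf 0)\log\frac1{4\delta},
\qquad \delta=\delta(N).
$$

**Theorem 5 (Polynomial time).** *Assume ETH. For every admissible polynomial-time learner and every risk schedule there is $c>0$ with the following property. For infinitely many $m$ there is a wide test game of depth six, with $L=m$ and size $N\le m^{1/c}$, on which*

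$$
\mathbb E_{\mathbf 0}T\ge c\,\frac{m}{\log m}\log\frac1{4\delta},
\qquad \delta=\delta(N).
$$

By Lemma 1(a), these gaps are not due to a loose lower bound. A learner that has been promised a wide game needs only $O(\log(1/\delta))$ observations on the same instance.

**Remark (Games without known payoffs).** Replace the payoff $1/2$ by a new micro-observable with mean $1/2$. This changes neither $m$ nor Lemma 1(b). Give the new observable weight $w_0=8(1+\sqrt e)$, and spread weight $\sqrt e\,w_0$ evenly over the others. In a wide game, an alternative that gives the new observable the value $\theta$ has squared distance at least

$$
\tfrac12w_0\big[(\tfrac12-\theta)^2+\theta^2/\sqrt e\,\big]\ge1 .
$$

Hence $T^*\le8(1+\sqrt e)^2$. Theorems 2, 4 and 5 therefore hold in the formal model of Huang et al., with $(1+\sqrt e)^2$ in place of $e$ in the ratio to $T^*$.

## 5 Upper bound

We first isolate the computational task that the learner must solve.

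**Definition (Challenger).** Let $\rho\ge1$. A *$\rho$-challenger* is a randomized procedure that receives a vector $\nu$ with $\Delta(\nu)>0$, a positive allocation $w$, and $\alpha\in(0,1)$. It either *passes* $w$, or returns some $\lambda\in\mathrm{Alt}(\nu)$ with $\|\nu-\lambda\|_w^2\le\rho$. If $w$ is not feasible for $\nu$, it passes with probability at most $\alpha$.

The learner estimates $\mu$, adjusts an allocation until the challenger passes it, and then tests the estimate on fresh samples. The adjustment uses Hedge. Over $S$ steps with $L$ experts and gains in $[0,1]$, Hedge has regret at most $\sqrt{(S/2)\log L}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

**Algorithm 1.** The input includes $\varepsilon\in(0,1]$. Put

$$
\eta=\frac{\varepsilon}{40},\qquad
\delta_r=\frac{\delta}{2^{r+1}},\qquad
h_r=\frac{\log(1/\delta_r)}{(1-\eta)^3}+\frac{8L}{\eta^2}\log\frac1\eta .
$$

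If some move $j$ has $f_j(\mathbf 0)>f_{j'}(\mathbf 1)$ for all $j'\ne j$, return it. Otherwise run epochs $r=1,2,\dots$, each with fresh observations.

1. **Estimate.** Observe every micro-observable $\lceil2\cdot4^r\log(2L8^r/\eta)\rceil$ times. Let $\nu$ be the vector of averages, clipped to $[0,1]$. If $\eta\Delta(\nu)<6\sqrt L\,2^{-r}$, go to the next epoch.

2. **Allocate.** For $Z=1,1+\eta,(1+\eta)^2,\dots$, as long as $Z\le8L/\Delta(\nu)^2$, run a new copy of Hedge for $\lceil L(Z/\eta)^2\rceil$ steps.
   - In each step, submit $w=Z\pi$ to the challenger, where $\pi$ is Hedge's current distribution. The $c$-th call of the epoch uses $\alpha=\delta_r/(2c^2)$.
   - If $w$ passes, go to step 3. If $\lambda$ is returned, give expert $i$ the gain $(\nu_i-\lambda_i)^2/2$.

   If no allocation passes, take $w_i=8/\Delta(\nu)^2$.

3. **Verify.** Observe each $i$ exactly $n_i=\lceil h_rw_i\rceil$ times, with averages $\bar Y$. If $\|\bar Y-\nu\|_n\le\eta\sqrt{h_r}$, return $j^*(\nu)$.

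**Theorem 6 (Upper bound from a challenger).** *With a $\rho$-challenger, Algorithm 1 is admissible. Whenever $\Delta(\mu)>0$,*

$$
\mathbb E_\mu T\le(1+\varepsilon)\,\rho\,T^*(\mu)\log(1/\delta)
+\mathrm{poly}\Big(\frac{L}{\varepsilon\Delta(\mu)}\Big).
$$

*Before observation $s+1$ it makes $\mathrm{poly}(Ls/\varepsilon)$ calls to the challenger, all with $|w|\le s$.*

## 6 Randomized proof numbers for minimax games

On a tree, the cheapest way to change the best move is found by the sum-and-minimum recursion for proof numbers (Allis et al., 1994). On a graph, this recursion charges a transposition once for each use. We instead decide at random whether to *buy* each transposition. A bought position is paid for once and is then free for all its parents. A position that is not bought cannot be used.

Fix $\nu$, $w$, a level $\theta\in[0,1]$ and a move $j\ne j^*=j^*(\nu)$. Give micro-observable $i$ the price

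$$
v_i=\tfrac12w_i(\nu_i-\theta)^2 .
$$

For $X\subseteq[L]$, let $\nu^X$ be $\nu$ with the coordinates in $X$ replaced by $\theta$. Then $v(X):=\sum_{i\in X}v_i=\|\nu-\nu^X\|_w^2$.

Say that $X$ *pins* a position $y$ if $V_y(\nu^X)=\theta$. By (P), moving coordinates to $\theta$ never moves a value across $\theta$, and a pinned position stays pinned. Hence a nonterminal position $y$ below the root with $V_y(\nu)\ne\theta$ is of one of two kinds.

- It is *conjunctive* if it is a MAX position above $\theta$ or a MIN position below $\theta$. Its *required* children are those strictly on its own side of $\theta$. It is pinned exactly when all of these are pinned.
- Otherwise it is *disjunctive*. All its children are strictly on its own side of $\theta$, and it is pinned exactly when at least one of them is pinned.

We treat the root as conjunctive. It requires move $j^*$ if $f_{j^*}(\nu)>\theta$, and move $j$ if $f_j(\nu)<\theta$. A set $X$ pins the required moves exactly when

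$$
f_{j^*}(\nu^X)\le\theta\le f_j(\nu^X), \tag{3}
$$

and in that case $\nu^X\in\mathrm{Alt}(\nu)$.

A *proof* is a subgraph obtained from the root by following all required children at conjunctive positions and one child at each disjunctive position, such that every terminal reached is a micro-observable. The terminals of a proof form a set that satisfies (3).

**Algorithm 2 (One trial).** Draw an independent standard exponential variable $\xi_y$ for every transposition $y$. Working upwards through the positions with value different from $\theta$, and ending at the root, compute

$$
c_y=\begin{cases}
v_i & y\text{ is micro-observable }i,\\
\infty & y\text{ has a known payoff},\\
\sum_{x\text{ required by }y}\tilde c_x & y\text{ is conjunctive},\\
\min_{x\text{ child of }y}\tilde c_x & y\text{ is disjunctive}.
\end{cases}
$$

If $y$ is not a transposition, set $\tilde c_y=c_y$. A transposition $y$ is bought if $\xi_y\ge t\,c_y$. Set $\tilde c_y=0$ if it is bought and $\tilde c_y=\infty$ otherwise.

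If $c_{\rm root}<\infty$, follow minimizing children to obtain a proof, and return its set $X$ of terminals.

The trade-off is visible in the buying rule. All transpositions in a proof of price one are bought with probability at least $e^{-t}$. Each other transposition adds an expected price of at most $\max_{c\ge0}ce^{-tc}=1/(et)$.

**Lemma 7.** *For every $t\ge1$ and $\varepsilon\in(0,1]$, repeated trials give a $\rho$-challenger with*

$$
\rho=(1+\varepsilon)\Big(1+\frac m{et}\Big)
$$

*and running time $e^t\,\mathrm{poly}(N,t,|w|,1/\varepsilon,\log(1/\alpha))$. There is also a challenger that only evaluates $f$ and satisfies these bounds with $L$ in place of $m$.*

Applying Theorem 6 and Lemma 7, each with $\varepsilon/3$, gives the main upper bound.

**Theorem 8 (Upper bound for minimax games).** *For every $t\ge1$ and $\varepsilon\in(0,1]$ there is an admissible learner such that, on every game and every instance with $\Delta(\mu)>0$,*

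$$
\mathbb E_\mu T\le(1+\varepsilon)\Big(1+\frac{m\wedge L}{e\,t}\Big)T^*(\mu)\log(1/\delta)
+\mathrm{poly}\Big(\frac{L}{\varepsilon\Delta(\mu)}\Big).
$$

*It uses time $e^t\,\mathrm{poly}(N,t,s,1/\varepsilon,\log(1/\delta))$ before observation $s+1$. With $L$ in place of $m\wedge L$, it can be taken to be a black-box learner.*

The last statement matches Theorem 2. For explicit games we obtain the following.

**Corollary 9 (The price of transpositions).**

*(a) Let $t$ be regular. Some learner with time exponent $t$ is $(1+o(1))\,m/(e\,t(m))$-competitive. Under SETH, every $\rho(m)$-competitive learner with this exponent satisfies*

$$
\limsup_{m\to\infty}\ \rho(m)\,\frac{e\,t(m)}{m}\ge1 .
$$

*(b) Some polynomial-time learner is $O(m/\log m)$-competitive as $m\to\infty$. Under ETH, none is $o(m/\log m)$-competitive.*

## 7 Discussion and Conclusions

**How much can an efficient learner gain over uniform sampling?** Consider a game without known payoffs, whose two best moves have values $\theta+\Delta$ and $\theta$. Lower all terminal values in $(\theta,\theta+\Delta]$ to $\theta$. By (P) this gives an alternative, so $T^*\ge2/\Delta^2$. By (1), the uniform allocation is within a factor $4L$ of optimal.

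Theorem 5 says that, in worst-case ratio to $T^*$, polynomial time improves on this by only a logarithmic factor. The same applies to the leading term of the guarantee for LUCB-micro. Thus, for general games and under ETH, almost all of the gap left by Huang et al. is unavoidable for efficient algorithms. Theorem 8 gives the other side: with $m=O(\log N)$ transpositions, polynomial time achieves ratio $1+\varepsilon$ for any fixed $\varepsilon$.

**Is the gap confined to instance-dependent guarantees?** One chance position turns it into a gap in worst-case sample complexity. Let $\bar z$ be the average coordinate of $z$. Take $\beta=9/10$, give move 2 the value $\max(\bar z,C_\varphi(z))$, and ask only for a $1/4$-optimal move.

If $C_\varphi$ is $\beta$-wide, this value lies in $[\bar z,\bar z+1/10]$. Hence $O(\log(1/\delta))$ observations of random terminals suffice on every instance. On the other hand, the proof of Lemma 1(b) applies with $\theta=1$ and loses only a factor of four. Since $\kappa D=O(n)$ still holds, so does the proof of Theorem 5. Under ETH, every polynomial-time learner therefore takes $\Omega((L/\log L)\log(1/(4\delta)))$ observations on some of these games.

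**What remains open?** The additive term in Theorem 8 is a large polynomial. Our results do not determine the best $\delta$-independent term, even on trees. For games without known payoffs, we place the leading constant between $(1+\sqrt e)^{-2}$ and $e^{-1}$ but do not identify it. We also do not know the least depth at which the full trade-off appears.

## Appendix A. Proofs for Section 3

### Proof of Lemma 1

(a) Every alternative to $\mathbf 0$ has more than $L/e$ coordinates that are at least $1/2$. Thus $w_i=8e/L$ is feasible.

For the second claim, repeatedly observe a uniformly random micro-observable, obtaining $Y_1,Y_2,\dots$. Under any alternative,

$$
\mathbb E e^{-Y_1/8}\le e^{1/128}\Big(1-\frac{1-e^{-1/16}}{e}\Big)<e^{-1/100}.
$$

Put $W_s=\sum_{r\le s}(1/100-Y_r/8)$. Under an alternative, $e^{W_s}$ is a supermartingale, so $W_s$ reaches $\log(2/\delta)$ with probability at most $\delta/2$. Under $\mathbf 0$, it is a Gaussian random walk with drift $1/100$, and it reaches this level in expected time $O(\log(1/\delta))$.

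Return move 1 when the level is reached. Alternate this test with any admissible learner run at risk $\delta/2$, and stop when either stops. This gives the required learner.

(b) If $\mathbb P_{\mathbf 0}(T>s)\ge\varepsilon$, then $\mathbb E_{\mathbf 0}[T\wedge s]\ge\varepsilon s\ge\Lambda$. Otherwise the event $A=\{T\le s,\ J=1\}$ has $\mathbb P_{\mathbf 0}(A)\ge1-\varepsilon-\delta$.

Fix $\theta\in(1/2,1]$. On the instance $\lambda^u=\theta\mathbf 1_{B+u}$, move 2 is the unique best move, so $\mathbb P_{\lambda^u}(A)\le\delta$. Let $T_i$ count the observations of $i$ up to time $T\wedge s$.

The divergence between the laws of the stopped histories is $(\theta^2/2)\sum_{i\in B+u}\mathbb E_{\mathbf 0}T_i$. It is at least the binary divergence between the two probabilities of $A$ (Kaufmann et al., 2016, Lemma 1). Since $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$,

$$
\frac{\theta^2}2\sum_{i\in B+u}\mathbb E_{\mathbf 0}T_i
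\ge(1-\varepsilon-\delta)\log\frac1\delta-\log2
\ge(1-\varepsilon)\log\frac1{4\delta}.
$$

The last step uses $\delta\log(1/\delta)\le1/e$ and $(4/5)\log4>\log2+1/e$.

Each $i$ lies in at most $k$ of the $L$ sets $B+u$. Averaging over $u$ and letting $\theta\downarrow1/2$ proves the claim. ∎

### Proof of Theorem 2

An order statistic is a minimax function, for example by a sorting network, and this one is wide by definition.

Fix $\varepsilon\in(0,1/5]$ and put $k=\lceil(1+\varepsilon)t(L)\rceil$. Let $B$ consist of $k$ independent uniform elements of $\mathbb Z_L$, and define

$$
C_B(z)=\max\Big(C(z),\ \max_u\min_{i\in B+u}z_i\Big).
$$

This function is $k$-narrow. It differs from $C$ at $z$ only if some $B+u$ is contained in $\{i:z_i>C(z)\}$. That set has at most $L/e$ elements. For fixed $z$, a difference therefore has probability at most $Le^{-k}$.

Take $\Lambda$ and $s$ from Lemma 1(b), so that $s\le\mathrm{poly}(L)$. Run the learner on both games at $\mu=\mathbf 0$, with the same coins and observations, until it stops or asks for observation $s+1$. The run on $C$ is independent of $B$. The two runs differ with probability at most

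$$
e^{t(L)}\mathrm{poly}(L)\,Le^{-k}=o(1),
$$

because $\log L=o(t(L))$. Hence, on $C$,

$$
\mathbb E_{\mathbf 0}[T\wedge s]\ge(1-\varepsilon)\Lambda-o(s)
=\Big(\frac{1-\varepsilon}{1+\varepsilon}-o(1)\Big)\frac{8L}{t(L)}\log\frac1{4\delta}.
$$

As $\varepsilon$ is arbitrary, the first inequality follows. The second follows from Lemma 1(a). ∎

## Appendix B. Proofs for Section 4

### Proof of Lemma 3

For $L\ge2$, the first $L^5$ primes are at most $L^{10}$. The five steps of the game therefore have at most

$$
L^5,\qquad L^{10\kappa},\qquad M,\qquad 2^bL+1,\qquad L
$$

choices, respectively. This gives the bounds on size and construction time.

Suppose that $(x_1,\dots,x_\kappa)$ satisfies $\varphi$, and let $B=\bigcup_j\Gamma(x_j)$. Fix $u$. MAX answers the prime $p$ with $a_j=x_j\bmod p$. He answers a clause with $\Gamma(x_j)+u$, where block $j$ satisfies that clause. Play then ends in $B+u$. Hence $C_\varphi$ is $\kappa D$-narrow.

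Now suppose that $\varphi$ is unsatisfiable. Fix $S\subseteq\mathbb Z_L$ with $|S|\le\beta L$. The probability that $\Gamma(x)\subseteq S$ for at least $L$ values of $x$ is at most

$$
\binom{2^b}{L}\beta^{DL}\le\frac{(2^b\beta^D)^L}{L!}\le\frac1{L!}.
$$

With probability at least $1-2^L/L!$, this happens for no such $S$. Assume so from now on. We show that, for every $S$ with $|S|\le\beta L$, MIN can force play to end outside $S$. Applied to $S=\{i:z_i\ge\theta\}$, this proves that the game is $\beta$-wide.

Call $x$ *supported* if $\Gamma(x)+u\subseteq S$ for some $u$. Each of the $L$ sets $S-u$ contains $\Gamma(x)$ for fewer than $L$ values of $x$. Thus fewer than $L^2$ integers are supported.

There are fewer than $L^4$ nonzero differences between supported integers. Each has at most $b\le L$ prime divisors. Some prime $p$ among the first $L^5$ therefore divides none of them. MIN chooses this prime.

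Let MAX choose $a_1,\dots,a_\kappa$. For each $j$, at most one supported integer is congruent to $a_j$. Call it $x_j$, and choose $x_j$ arbitrarily if there is none. The assignment $(x_1,\dots,x_\kappa)$ violates some clause, and MIN chooses that clause.

If MAX now chooses $\Gamma(x)+u$ through block $j$, then $x$ satisfies the clause and $x_j$ does not. So $x\ne x_j$, and $x$ is not supported. The chosen set is therefore not contained in $S$. Neither is $\mathbb Z_L$. In both cases MIN can end play outside $S$. ∎

### Proof of Theorem 4

It suffices to prove the statement with $4\varepsilon$ in place of $\varepsilon$, for rational $\varepsilon\le1/5$. Write

$$
\Lambda_0=\frac{8L}{t(L)}\log\frac1{4\delta(N)}.
$$

Suppose that, for all large $L$, the learner has $\mathbb E_{\mathbf 0}T<(1-4\varepsilon)\Lambda_0$ on every wide test game of depth six with $m=L$ and $\log N\le3c_1\sqrt{t(L)\log L}$. We derive a satisfiability algorithm.

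Let $\varphi$ have $n$ variables and fixed clause width. After removing repeated clauses, $\log M=O(\log n)$. By regularity, for large $n$ there is an $L$ with

$$
t(L)=\lceil(1-\varepsilon)n\log2\rceil .
$$

It satisfies $n\le L$ and $\log L=o(n)$, and it can be found in time $2^{o(n)}$.

Build $C_\varphi$ with $\beta=1/e$ and $\kappa=\lceil\sqrt{n/\log L}\rceil$. Since $n\le2t(L)$, Lemma 3 gives, for large $n$,

$$
\log N\le(2+o(1))\,c_1\sqrt{n\log L}\le3c_1\sqrt{t(L)\log L}=o(n).
$$

Put $k=\kappa D$, and take $\Lambda$ and $s$ from Lemma 1(b). By (2), $(1-2\varepsilon)\Lambda_0\le\Lambda\le\Lambda_0$ for large $n$. There are two cases.

- If $\varphi$ is satisfiable, Lemma 1(b) gives $\mathbb E_{\mathbf 0}[T\wedge s]\ge(1-3\varepsilon)\Lambda_0$.
- If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ the game is wide, and $\mathbb E_{\mathbf 0}[T\wedge s]<(1-4\varepsilon)\Lambda_0$.

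The variable $T\wedge s$ is at most $\Lambda_0/\varepsilon+1$. By Hoeffding's inequality, $O(\varepsilon^{-4})$ independent runs, each cut off after $s$ observations, distinguish the two cases with probability at least $9/10$.

These runs can be simulated. All observations are standard normal, and their first $\mathrm{poly}(N)$ digits can be generated in time $\mathrm{poly}(N)$ with negligible total variation error. Both $s$ and $\log(1/\delta)$ are at most $\mathrm{poly}(N)$. The total time is thus

$$
e^{t(L)}2^{o(n)}=2^{(1-\varepsilon)n+o(n)}.
$$

The same $\varepsilon$ works for every clause width, contradicting SETH. The second inequality of the theorem follows from Lemma 1(a). ∎

### Proof of Theorem 5

Fix an integer $\kappa$, to be chosen below. Given a 3-CNF formula on $n$ variables, take $L=\lceil e^{n/\kappa^2}\rceil$ and build $C_\varphi$ with $\beta=1/e$ and $\kappa$ blocks. For large $n$, Lemma 3 and (2) give

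$$
N\le e^{3c_1n/\kappa}\le L^{3c_1\kappa},\qquad
\kappa D\le n\le\kappa^2\log L .
$$

Use Lemma 1(b) with $k=n$ and $\varepsilon=1/5$. If the formula is satisfiable, then $\mathbb E_{\mathbf 0}[T\wedge s]\ge4\Lambda/5$.

Suppose that, for all large $L$, the learner has

$$
\mathbb E_{\mathbf 0}T\le\frac{4L}{\kappa^2\log L}\log\frac1{4\delta}
$$

on every wide test game of depth six with $m=L$ and $N\le L^{3c_1\kappa}$. The right-hand side is at most $\Lambda/2$. As in the previous proof, a constant number of truncated runs then decides satisfiability.

The time is $\exp(O(n/\kappa))$. The implied constant depends on the learner and the risk schedule, but not on $\kappa$. A sufficiently large $\kappa$ contradicts ETH. The theorem follows with $c=\min(4/\kappa^2,\,1/(3c_1\kappa))$. ∎

## Appendix C. Proofs for Section 5

### Proof of Theorem 6

If the initial test returns a move, that move is correct by monotonicity. Otherwise, for every $j$ there are $j'\ne j$ and $\theta\in[0,1]$ with $f_j(\mathbf 0)\le\theta\le f_{j'}(\mathbf 1)$. By (P), $f_j(\theta\mathbf 1)\le\theta\le f_{j'}(\theta\mathbf 1)$. Every instance with a unique best move then has an alternative in $[0,1]^L$, so

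$$
T^*\ge2. \tag{4}
$$

**Step 1: the allocation.** Whenever step 2 of the algorithm is run, its output satisfies

$$
|w|\le\frac{8L}{\Delta(\nu)^2}\le4^r,\qquad
|w|\le(1+\eta)^2\rho\,T^*(\nu). \tag{5}
$$

The first two inequalities follow from the range of $Z$ and the test at the end of step 1.

For the last one, suppose that no allocation passes during the $S=\lceil L(Z/\eta)^2\rceil$ steps at budget $Z$. In each step, Hedge gains at most $\rho/Z$. An optimal allocation for $\nu$, normalized to a distribution, gains at least $1/T^*(\nu)$. The regret bound gives

$$
\frac S{T^*(\nu)}<\frac{S\rho}Z+\sqrt{SL}\le\frac{S(\rho+\eta)}Z .
$$

Hence $Z<(1+\eta)\rho T^*(\nu)$. The first power of $1+\eta$ that violates this inequality is at most $(1+\eta)^2\rho T^*(\nu)$. Either an allocation passes by then, or this power exceeds $8L/\Delta(\nu)^2$. Both cases give (5).

The output is infeasible for $\nu$ with probability at most $\sum_c\delta_r/(2c^2)\le\delta_r$. At least $4^r$ observations precede step 2, which gives the claims about the calls to the challenger.

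**Step 2: the error probability.** Conditionally on $\nu$ and $w$, the variable $2\|\bar Y-\mu\|_n^2$ is chi-squared with $L$ degrees of freedom. Its moment generating function gives

$$
\mathbb P\big(\|\bar Y-\mu\|_n^2\ge x\big)\le\eta^{-L/2}e^{-(1-\eta)x}. \tag{6}
$$

If $j^*(\nu)$ is not the unique best move under $\mu$, then $\mu\in\mathrm{Alt}(\nu)$. For feasible $w$, this implies $\|\mu-\nu\|_n\ge\sqrt{h_r}$. Acceptance then requires $\|\bar Y-\mu\|_n\ge(1-\eta)\sqrt{h_r}$. By (6) and the definition of $h_r$, this has probability at most $\delta_r$. The total error probability is at most $\sum_r2\delta_r=\delta$.

**Step 3: accurate epochs.** Now assume $\Delta(\mu)>0$. Call epoch $r$ *accurate* if $\|\nu-\mu\|_\infty\le2^{-r}$. Given that the epoch is reached, the Gaussian tail bound shows that it is inaccurate with probability at most $\eta8^{-r}$.

Consider an accurate epoch that proceeds to verification. Then $2^{-r}\le\eta\Delta(\nu)/(6\sqrt L)$. It follows that $j^*(\nu)=j^*(\mu)$ and $\Delta(\mu)\ge\Delta(\nu)/2$. For an optimal allocation $w^*$ of $\mu$, (1) gives

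$$
\|\mu-\nu\|_{w^*}\le2^{-r}\sqrt{T^*(\mu)/2}\le\eta .
$$

By the triangle inequality, $w^*/(1-\eta)^2$ is feasible for $\nu$. Together with (5), this yields

$$
|w|\le(1+\eta)^2(1-\eta)^{-2}\rho\,T^*(\mu). \tag{7}
$$

Also $|n|\le9h_rL/\Delta(\nu)^2$, so $\|\mu-\nu\|_n^2\le\eta^2h_r/8$. Rejection therefore requires $\|\bar Y-\mu\|_n^2\ge\eta^2h_r/4$. By (6), this has probability at most

$$
\eta^{-L/2+2(1-\eta)L}\le\eta .
$$

The expected number of verifications in accurate epochs is consequently at most $1/(1-\eta)$.

**Step 4: the total cost.** Let $r_0$ be the least integer with $2^{-r_0}\le\eta\Delta(\mu)/(12\sqrt L)$. For $r\ge r_0$, an accurate epoch has $\Delta(\nu)\ge\Delta(\mu)/2$ and proceeds to verification. Thus epoch $r\ge r_0$ is reached with probability at most

$$
(2\eta)^{r-r_0}\le20^{-(r-r_0)} .
$$

In particular, the learner stops almost surely.

Put $h=(1-\eta)^{-3}\log(1/\delta)$. By (5), epoch $r$ uses at most $h|w|+r4^r\mathrm{poly}(L/\varepsilon)$ observations, where the first term is present only if verification takes place. The second terms have expected sum $\mathrm{poly}(L/(\varepsilon\Delta(\mu)))$.

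The first terms from inaccurate epochs have expected sum at most $h\sum_r\eta8^{-r}4^r=\eta h$. Using (7) for accurate epochs, and then (4), all the first terms together have expected sum at most

$$
\big[(1+\eta)^2(1-\eta)^{-6}\rho+\eta\big]\,T^*(\mu)\log(1/\delta).
$$

For $\eta\le1/40$, the bracket is at most $(1+11\eta)\rho\le(1+\varepsilon)\rho$. ∎

## Appendix D. Proofs for Section 6

### Proof of Lemma 7

Put $\eta=\varepsilon/3$. Let $\Theta$ consist of the coordinates of $\nu$, the known payoffs, and a grid in $[0,1]$ with mesh at most $\eta/(t|w|)$. For each $\theta\in\Theta$ and each $j\ne j^*$, run

$$
\lceil2\eta^{-1}e^{t+1}\log(1/\alpha)\rceil
$$

independent trials. If one returns a set $X$ with $v(X)\le\rho$, output $\nu^X$. Otherwise pass.

Any output is valid by (3), and the running time is as claimed. It remains to bound the probability of passing an infeasible $w$.

**Step 1: there is a cheap proof.** Choose $\lambda\in\mathrm{Alt}(\nu)$ with $\|\nu-\lambda\|_w^2<1$. Choose $j\ne j^*$ and $\theta_0$ with $f_{j^*}(\lambda)\le\theta_0\le f_j(\lambda)$. Let

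$$
B=\{i:\ \theta_0\text{ lies in the closed interval between }\nu_i\text{ and }\lambda_i\}.
$$

Let $\theta$ be a point of $\Theta$ nearest to $\theta_0$. Every element of $\Theta$ that is at most $\theta_0$ is at most $\theta$, and likewise for "at least".

For $i\notin B$, the numbers $\nu_i$ and $\lambda_i$ lie on the same side of $\theta_0$. For $i\in B$, we have $\nu^B_i=\theta$. Applying (P) to $\lambda$ and $\nu^B$ shows that $B$ satisfies (3) at level $\theta$. Moreover,

$$
v(B)\le\frac12\sum_{i\in B}w_i(\nu_i-\theta_0)^2+|w|\,|\theta-\theta_0|<1+\eta/t .
$$

Following positions pinned by $B$ downwards from the root gives a proof $\mathcal P$ whose terminals lie in $B$.

**Step 2: cutting a proof at its transpositions.** For $y\in\mathcal P$, let $c^{\mathcal P}_y$ be the total price of the terminals reachable from $y$ within $\mathcal P$ without entering a transposition other than $y$.

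Every position other than the root and the transpositions has exactly one incoming edge. Walking upwards from a terminal therefore assigns it to exactly one transposition of $\mathcal P$, or to the root. Hence

$$
c^{\mathcal P}_{\rm root}+\sum_{y\in\mathcal P\text{ transposition}}c^{\mathcal P}_y
=v(\text{terminals of }\mathcal P)<1+\eta/t. \tag{8}
$$

The same decomposition applies to the proof returned by a trial. Its transpositions are all bought, and its pieces have the prices $c_y$ computed by the trial. Thus

$$
v(X)\le c_{\rm root}+\sum_{y\text{ bought}}c_y. \tag{9}
$$

**Step 3: one trial succeeds often enough.** Let $A$ be the event that $\xi_y\ge t\,c^{\mathcal P}_y$ for every transposition $y\in\mathcal P$. By (8), $\mathbb P(A)\ge e^{-t-1}$.

On $A$, induction from the terminals shows that $c_y\le c^{\mathcal P}_y$ for all $y\in\mathcal P$, and that every transposition of $\mathcal P$ is bought. So the trial returns a set $X$. The root and the transpositions of $\mathcal P$ contribute at most $1+\eta$ to (9).

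Now let $y$ be a transposition outside $\mathcal P$ for which $c_y$ is computed. Both $A$ and $c_y$ are determined by variables other than $\xi_y$. Counting the contribution of an unbought position as zero,

$$
\mathbb E\big[c_y\mathbf 1\{\xi_y\ge tc_y\}\,\big|\,A\big]
\le\sup_{c\ge0}ce^{-tc}=\frac1{et}.
$$

It follows that

$$
\mathbb E[v(X)\mid A]\le(1+\eta)\Big(1+\frac m{et}\Big)\le\frac\rho{1+\eta}.
$$

Markov's inequality gives $\mathbb P(v(X)\le\rho\mid A)\ge\eta/2$. Each trial at this $(\theta,j)$ therefore succeeds with probability at least $\eta e^{-t-1}/2$. All of them fail with probability at most $\alpha$.

**The black-box version.** Replace a trial by the following. Put each $i$ in $X$ independently with probability $e^{-tv_i}$, and evaluate $f(\nu^X)$ to check (3). Every superset of $B$ satisfies (3). Also

$$
\mathbb P(B\subseteq X)\ge e^{-t-1},\qquad
\mathbb E[v(X)\mid B\subseteq X]\le1+\eta+\frac L{et}.
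$$

The proof ends as before. ∎

Algorithms 1 and 2 were stated in exact arithmetic. The vectors $\nu$ and $w$ can be taken rational, so that positions are evaluated and compared with $\theta$ exactly. The remaining estimates tolerate inverse-polynomial errors, at the cost of reducing $\eta$ by a constant factor. Polynomially many digits therefore suffice.

### Proof of Corollary 9

For the upper bound in (a), use Theorem 8 with $t=t(m)$ and $\varepsilon=1/(m+1)$. For the upper bound in (b), use $t=\lceil\log(m+2)\rceil$ and $\varepsilon=1$.

For the lower bounds, take a $\rho(m)$-competitive learner and choose $\delta(N)=2^{-N^c}$, where $c$ exceeds the degree of its additive polynomial. On a wide test game, $\Delta(\mathbf 0)=1/2$ and $T^*(\mathbf 0)\le8e$. Hence

$$
\mathbb E_{\mathbf 0}T\le\big(8e\,\rho(m)+o(1)\big)\log(1/\delta).
$$

Comparison with Theorem 4 proves (a), and comparison with Theorem 5 proves (b). ∎
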